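# THE LIMITING OPTIMALITY GAP OF PROGRESSIVE INTEGER PROGRAMMING ON RANDOM BINARY-CONSTRAINED STANDARD QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The progressive integer programming (PIP) method is known to stop at a local minimizer of a linear program with complementarity constraints. This paper finds the asymptotic objective value of that point on the random simplex-constrained problems used by Peng, Hou, and Pang to test the method. We assume exact subproblem solves, a fixed schedule of committed fractions, and bounds on the proportions of the variables that their tests satisfy. On a natural scale, a solve at committed fraction $\rho$ replaces the optimality gap $\gamma$ by $\min\{\gamma,\rho/(1+\gamma-\rho)\}$. For every initial gap in $(0,1)$, except finitely many critical values, this recursion gives the final gap with high probability for all but a superpolynomially small fraction of the warm starts, counted by support. From such starts PIP misses the global optimum. If $\gamma<\rho$, no rule that commits a fraction $\rho$ of the positive variables makes asymptotic progress. In contrast, leaving the $O(\log n/\log\log n)$ positive variables uncommitted closes the scaled gap asymptotically in one solve.

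**Key words.** standard quadratic program, complementarity constraints, progressive integer programming, probabilistic analysis

**MSC codes.** 90C11, 90C20, 90C26, 90C33, 60C05

## 1. Introduction.

By a theorem of Giannessi and Tomasin [11], a solvable quadratic program is equivalent to a linear program with complementarity constraints (LPCC) over its Karush–Kuhn–Tucker (KKT) points. The PIP method of Zhang, Han, and Pang [17] solves a sequence of restrictions of this LPCC, each committing a fraction of the disjunctions at the incumbent. Peng, Hou, and Pang [16] extend the reformulation and the method to problems with binary variables and complementary pairs. Both papers prove that PIP stops at a local minimizer of the LPCC, and both test it on random problems based on Nowak's generator [15]. Neither bounds the objective value reached. The probabilistic literature on standard quadratic programs [4, 5] concerns the sparsity of global solutions under other distributions.

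The present work asks how far the local guarantee [16, Proposition 4.1] can be strengthened on the test family of that paper. We obtain matching lower and upper bounds on the final objective value. They show that the outcome is governed by the commitment of the few positive variables. They also show that, in the limit, lowering the committed fraction gradually is never better than starting at its floor.

The analysis connects good KKT points with near-cliques of a random graph, in the spirit of Motzkin and Straus [14]. Greedy search finds cliques of half the maximum size [12]. The closest earlier result is that of Coja-Oghlan and Efthymiou [6, Theorems 3 and 4], who determine how far a uniformly chosen independent set of a sparse random graph can be expanded. Our one-step threshold is an analogue of theirs, and our trapping argument is of overlap-gap type [10]. Repeated expansion of partial cliques is explored numerically in [13].

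Three further difficulties arise here. The iterates are selected by the method, so they are not uniformly distributed. They must satisfy the KKT equations exactly. Finally, a linear number of binary variables is reoptimized in every solve. We handle the first with a submodular set function of the kind used in [1], and the others with a multidimensional subset-sum argument following [7, 2].

## 2. The Random Bi-StQPCC and the Main Results.

### 2.1. The problem.

Fix $p\in(0,1)$. Let $d_1,\dots,d_{n+\ell}$ be uniform on $[0,2]$. Let $F$ be symmetric with zero diagonal and off-diagonal law $p\,\mathcal U[0,10]+(1-p)\,\mathcal U[-10,0]$, whose mean and variance we denote by $\mu$ and $\sigma^2$. All these variables are independent. Put $Q=\frac12(d\mathbf 1^\top+\mathbf 1d^\top)-F$, and let $q\in[-1,1]^{n+\ell}$ be any fixed vector.

With $R=n/2$ and $N=\lfloor\ell/2\rfloor$, the binary-constrained standard quadratic program with complementarity constraints (Bi-StQPCC) of [16, Section 5] is

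$$
\begin{array}{ll}
\textbf{minimize}&\theta=v^\top Qv+q^\top v,\qquad v=(Rx,w)\\
\textbf{subject to}&x\in\mathbb R^n_+,\quad \mathbf 1^\top x=1,\quad w\in\{0,1\}^\ell,\quad\mathbf 1^\top w=N\\
\textbf{and}&x_ix_{i'}=0\ \text{ for } m \text{ prescribed disjoint pairs }\{i,i'\}.
\end{array}\tag{2.1}
$$

Here $x$ collects the three continuous blocks of [16]. An index in no pair is called *plain*. Put $\kappa=\ell\sigma^2/(10(R+N))$. Throughout, $n\to\infty$ and one of two assumptions holds:

- **(mixed case)** $m\le n/4$, the ratio $\ell/n$ has a finite positive limit, and $\lim\kappa<1$;
- **(standard case)** $\ell=m=0$, so that $\kappa=0$.

The proportions tested in [16] belong to the mixed case, with $\kappa\le1/3$. We write

$$\omega=\ln\ln n,\qquad L=\frac{\ln n}{\omega},\qquad\delta=\frac1{\ln n},\qquad\tau=\frac{\omega^2}{L},\qquad\alpha=\frac{R+N}{10R}.$$

Let $G=\mathbf 1\mathbf 1^\top-F_{xx}/10=I+E$. The off-diagonal entries of $E$ have density $p$ on $[0,1]$ and $1-p$ on $[1,2]$. Let $X_{ij}=(F_{i,n+j}-\mu)/10$ and $D_j=\alpha(d_{n+j}-1)$. Expanding $\theta$ gives $\theta=10R^2(\theta_0+f)$ on the feasible set, where $\theta_0$ is a deterministic constant and

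$$f=x^\top Gx+c^\top x-2z(w)^\top x+H(w),\tag{2.2}$$

$$c_i=\alpha d_i+\frac{1+q_i}{10R}\ge0,\qquad z(w)=\frac{Xw}{R},\qquad H(w)=\frac{D^\top w}{R}+\frac{\alpha\ell}{4R}+r(w).$$

The remainder is $r(w)=\big(q_w^\top w-w^\top(F_{ww}-\mathbb EF_{ww})w\big)/(10R^2)$. In the standard case $z=H=0$. With $f^*$ the optimal value, the *scaled gap* of a point is

$$\Gamma=\frac{2L}{1-\kappa}\,(f-f^*).$$

### 2.2. The restricted problem.

A binary selector $s$ makes one index of each pair *available*; plain indices are always available. Define the slack vector

$$u=2Gx+c-2z(w)-\lambda\mathbf 1,\qquad\text{with }\lambda\text{ determined by }x^\top u=0.$$

A *state* is a triple $(x,w,s)$, with $(x,w)$ feasible, whose support $S=\{i:x_i>0\}$ is available and whose available slacks are nonnegative. Thus $u_S=0$. By [16, (5.4) and Proposition 5.3], the states are exactly the projections of the feasible points of the LPCC. We write $Z=\{i:u_i\le0\}\supseteq S$. All incumbents below have $f=O(1/L)$, which by (4.1) excludes vertices of the simplex, so we disregard vertices.

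At committed fraction $\rho$, the rule [16, (4.4)] selects two sets:

- $A\subseteq S$ consists of the largest entries of $x$ in each of the three blocks, with $\rho|S|-3\le|A|\le\rho|S|$. The multipliers of their sign constraints are fixed at zero.
- $B$ consists of the plain indices with the largest positive slacks, at most a fraction $\rho$ of all plain indices. Their variables are fixed at zero.

The vector $w$ is not committed. The remaining fixings concern paired indices only. They hold whenever $s$ is unchanged and the paired indices in the new support are those of $A$. Hence:

**(F1)** The incumbent is feasible to the restricted problem, and every feasible state has $A\subseteq Z$.

**(F2)** Every state with the incumbent's selector, whose support consists of $A$ and some plain indices outside $B$, is feasible.

Property (F1) holds for every fixing plan in [16, (4.2)], with $A$ the set of committed positive entries.

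Algorithm 4.1 of [16] uses fractions $\rho_1>\dots>\rho_J=\rho_{\min}$. It makes between one and $r_{\max}$ solves at each fraction above the floor, and then continues at the floor until a solve fails to improve. We fix $r_{\max}$ and these fractions in $(0,1)$, and we allow $J=1$. As in [16, Proposition 4.1], every subproblem is solved to global optimality.

### 2.3. The main results.

"With high probability" (w.h.p.) means with probability tending to one. We consider two kinds of warm start.

- **(almost all starts of gap $\gamma$)** Let $\mathcal S(\gamma)$ be the set of supports of states with $\Gamma\le\gamma$. A property holds for *almost all starts of gap $\gamma$* if there is $\eta>0$ such that, w.h.p., the states with $\Gamma\le\gamma$ that violate it have at most $n^{-\eta L}|\mathcal S(\gamma)|$ distinct supports.
- **(column-generated starts)** A *column procedure* knows all data except $G$. It adaptively reads $n^{o(1)}$ columns of $G$ and returns a state supported on their indices. Its output is a *column-generated start* if w.h.p. $|S|\le(1+o(1))L$ and $\Gamma\le1+o(1)$.

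The first result fixes the scale.

**THEOREM 2.1.** W.h.p., $f^*=(1-\kappa+o(1))/(2L)$, and every global minimizer has support of size $(2+o(1))L$. Column-generated starts exist. Every column procedure has $\Gamma\ge1-o(1)$ w.h.p.

Define

$$\Psi_\rho(\gamma)=\min\Big\{\gamma,\ \frac{\rho}{1+\gamma-\rho}\Big\}.$$

If $\gamma\le\rho$, then $\Psi_\rho(\gamma)=\gamma$. If $\gamma>\rho$, then $\Psi_\rho(\gamma)<\rho$. In particular, $\Psi_\rho\circ\Psi_\rho=\Psi_\rho$.

**THEOREM 2.2.** Fix $\varepsilon>0$ and $\gamma_0\in(0,1]$. Put $\gamma_j=\Psi_{\rho_j}(\gamma_{j-1})$, and suppose that $\gamma_{J-1}\ne\rho_{\min}$. Then every run of PIP terminates with

$$|\Gamma-\gamma_J|\le\varepsilon$$

(a) for almost all starts of gap $\gamma_0$, if $\gamma_0<1$;

(b) w.h.p. from a column-generated start, if $\gamma_0=1$.

Each $\Psi_\rho$ is at most two-to-one, so the hypothesis excludes only finitely many $\gamma_0$. The next result allows arbitrary commitment rules.

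**THEOREM 2.3.** Fix $\varepsilon>0$ and $0<\gamma_0<\rho<1$. For almost all starts of gap $\gamma_0$, every incumbent of every sequence of restricted problems has $\Gamma\ge\gamma_0-\varepsilon$, provided that each problem commits at least $\rho|S|-3$ positive entries of its incumbent. The fixing plans may depend on the whole instance, may fix entries of $w$, and may be arbitrarily many.

**THEOREM 2.4.** Modify the rule by taking $A=\emptyset$, keeping the other fixings at a fixed fraction $\rho<1$. For any fixed $\varepsilon>0$, one solve gives $\Gamma\le\varepsilon$. This holds for almost all starts of any gap in $(0,1)$, and w.h.p. from a column-generated start.

Three consequences hold under the hypotheses of Theorem 2.2.

- **Restarts do not help.** Since $\gamma_J>0$, PIP misses the optimum. For $\gamma_0<1$, so do $n^{o(L)}$ runs whose initial supports are drawn uniformly from $\mathcal S(\gamma_0)$. By comparison, there are only $n^{(2+o(1))L}$ candidates for the optimal support.

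- **Gradual lowering does not help.** Suppose $\gamma_0>\rho_{\min}$. Each change in the recursion produces a value $\rho_j/(1+\gamma_{j-1}-\rho_j)$, with $\rho_j\ge\rho_{\min}$ and $\gamma_{j-1}\le\gamma_0$. Therefore
$$\frac{\rho_{\min}}{2-\rho_{\min}}\le\Psi_{\rho_{\min}}(\gamma_0)\le\gamma_J<\rho_{\min}.$$
From $\gamma_0=1$, the schedule $0.8,\,0.6,\,0.4$ of [16] gives the gaps $2/3$, $9/16$, and finally $32/93$. Starting at $0.4$ gives $1/4$.

- **A better start can give a worse result.** At the single fraction $0.4$, the initial gap $0.9$ leads to $4/15$, whereas the initial gap $0.5$ leads to $4/11$.

## 3. Properties of a Random Instance.

### 3.1. Dense index sets.

Distinct indices $i,j\le n$ are *adjacent* if $G_{ij}\le\tau$, and *tight* if $G_{ij}\le\delta$. A plain index is *cheap* if $d_i\le\delta$, in which case $c_i=O(\delta)$. An index $v\notin K$ *blocks* the set $K$ if $\sum_{j\in K}G_{vj}\le2$.

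With $e(U)$ the number of adjacent pairs in $U$, define

$$\Delta(U)=\frac{|U|}{L}-\frac{e(U)}{L^2},\qquad\varphi(t)=t-\frac{t^2}2.$$

The function $\Delta$ is submodular, and $\Delta(U)\ge\varphi(|U|/L)$. The function $\varphi$ is strictly concave and symmetric about $1$.

We repeatedly use $\delta^L=1/n$, $\tau^L=n^{-1+o(1)}$, and $e^{O(L)}=n^{o(1)}$. There are at most $\exp(\ln^2n)$ nested triples of index sets of size at most $3L$. Since the density of $G_{vj}$ is at most one,

$$\mathbb P(v\text{ blocks }K)\le\frac{2^{|K|}}{|K|!}\le n^{-|K|/L+o(1)}\qquad\text{for }|K|\le3L.\tag{3.1}$$

**LEMMA 3.1.** Fix $C,\varepsilon>0$. The following statements hold w.h.p.

(a) For every real $t$, at most $n^{(t+\varepsilon)L}$ sets $U$ satisfy $|U|\le CL$ and $\Delta(U)\le t$. In particular, $\Delta(U)\ge-\varepsilon$ whenever $|U|\le CL$.

(b) Let $I_t$ be the first $t$ indices read by a given column procedure. Then $\Delta(U)\ge\Delta(U\cap I_t)-\varepsilon$ for all $t$ and all $U$ with $|U|\le CL$.

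(c) For every $S$ with $L/2\le|S|\le3L$, all but $\varepsilon n$ indices $v$ satisfy $\sum_{j\in S}G_{vj}\ge0.4|S|$.

*Proof.* (a) The expected number of sets with $|U|=k$ and $e(U)=e$ is at most $n^k2^{k^2}\tau^e=n^{k-e/L+o(L)}$. Apply Markov's inequality, with a factor $n$, to each of the $O(L^3)$ pairs $(k,e)$.

(b) We count descriptions, as in the analysis of adaptive clique search in [8]. Describe $U$ by $t$, by the times at which the members of $U\cap I_t$ were read, and by the set $U'=U\setminus I_t$. For a given $|U'|$ there are at most $n^{|U'|+o(L)}$ descriptions.

Fix a description and one of the $2^{O(L^2)}$ lists of $e$ pairs in $U$ that meet $U'$. As long as no member of $U'$ has been read, an entry between $U'$ and the next column read is still unexposed. The entries within $U'$ are unexposed at time $t$. Hence the probability that $U'\cap I_t=\emptyset$ and all listed pairs are adjacent is at most $\tau^e$. A violation requires $e>L|U'|+\varepsilon L^2$, so the total probability of a violation is at most $n^{-\varepsilon L+o(L)}$.

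(c) The off-diagonal entries have mean at least $1/2$. By Chebyshev's inequality, each $v\notin S$ fails with probability $o(1)$, and these events are independent. The probability of $\varepsilon n/2$ such failures is at most $e^{-n}$ for large $n$. Take a union bound over $S$. ∎

**LEMMA 3.2.** Fix $\varepsilon>0$. Let $k\le3L$, and let $W\subseteq V$ be given sets with $|W|\ge n^{k/(2L)+\varepsilon}$ and $|V|\le n^{k/L-\varepsilon}$. With probability $1-o(1)$, uniformly in these choices, $W$ contains a pairwise tight $k$-set blocked by no member of $V$. Indeed, it contains at least $|W|^kn^{-k^2/(2L)-o(L)}$ such sets.

*Proof.* Put $\pi=p\delta$. The number $Y$ of pairwise tight $k$-subsets of $W$ has mean $\binom{|W|}k\pi^{\binom k2}$. Splitting pairs of subsets by the size $j$ of their intersection gives

$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le\sum_{j=2}^k\Big(\frac{k^2\pi^{-k/2}}{|W|}\Big)^j=o(1).$$

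By (3.1), the expected number of these subsets that are blocked from $V$ is $o(\mathbb EY)$. So at least $\mathbb EY/4$ of them remain, with probability $1-o(1)$. ∎

W.h.p. there are $n^{1-o(1)}$ cheap indices. Take these as $W$, and take $V=\{1,\dots,n\}$. For each fixed $b\in(1,2)$ we obtain, w.h.p.,

$$\#\{\text{cheap, pairwise tight, unblocked sets of size }\lfloor bL\rfloor\}\ge n^{(\varphi(b)-o(1))L}.\tag{3.2}$$

The set committed by PIP depends on the whole instance, so we need an extension property that holds for all sets simultaneously. For $A\subseteq S$, let $W(A,S)$ consist of the cheap indices $j\notin S$ that are tight to every member of $A$ and satisfy $\frac18\le G_{ij}\le\frac14$ for all $i\in S\setminus A$.

**LEMMA 3.3.** Fix $b\in(1,2)$ and $\varepsilon>0$. W.h.p., the following holds for all $A_0\subseteq A\subseteq S$ with

$$|S|\le3L,\qquad a\triangleq|A|/L\le2-b-\varepsilon,\qquad|A\setminus A_0|\le(b-1)L/2.$$

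The set $W(A,S)$ has size $n^{1-a+o(1)}$. It contains a pairwise tight set $K$ such that $|A\cup K|=\lfloor bL\rfloor$ and no index outside $A\cup K$ blocks $A_0\cup K$.

*Proof.* Fix the triple. Expose $d$ and the entries of $G$ incident with $S$. Let $V$ be the set of indices outside $S$ that block $A_0$; then $W\triangleq W(A,S)\subseteq V$. Each plain index outside $S$ belongs to $W$ independently, with probability $n^{-a+o(1)}$. Since $1-a\ge b-1$, Chernoff's bound and (3.1) give

$$|W|=n^{1-a+o(1)},\qquad|V|\le n^{1-a+(b-1)/2+o(1)},$$

except with probability $\exp(-n^{\Omega(1)})$.

Put $k=\lfloor bL\rfloor-|A|$ and $M=\lceil\ln^3n\rceil$. Split $W$ into $4M$ groups of nearly equal size, and expose the entries within each group. We have $(b-a)/2+\varepsilon/2\le1-a=(b-a)-(b-1)$. Thus Lemma 3.2 applies independently to each group, used as both of its sets. Except with probability $e^{-M}$, we obtain pairwise tight $k$-sets $K_1,\dots,K_{2M}$ in distinct groups, each unblocked within its own group.

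Suppose that each $K_g$ is blocked by some $v_g\in V$ outside its group. The entries between $v_g$ and $K_g$ have not been exposed. The entries for $g$ and $g'$ overlap only if $v_g\in K_{g'}$ and $v_{g'}\in K_g$. These overlaps form a matching, so $M$ of the blocking events use disjoint entries. By (3.1), the probability of this is at most

$$2^{2M}\big(|V|\,n^{-(b-a)+o(1)}\big)^M\le e^{-M}.$$

Hence some $K=K_g$ is blocked by no member of $V$. An index outside $S\cup K$ that blocked $A_0\cup K$ would belong to $V$ and block $K$. An index $v\in S\setminus A$ has $\sum_{j\in K}G_{vj}\ge k/8>2$. So $K$ has the required properties. The failure probability is $O(e^{-M})$, which allows a union bound over all triples. ∎

**LEMMA 3.4.** W.h.p., for every nonempty $S$ with $|S|\le3L$, the matrix

$$\mathcal M_S=\begin{bmatrix}G_{SS}&\mathbf 1\\\mathbf 1^\top&0\end{bmatrix}$$

has an inverse of norm at most $\exp(2\ln^3n)$.

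*Proof.* We use the Brudnyi–Ganzburg inequality [3]. If $P$ is a polynomial of degree at most $k$, $V\subset\mathbb R^{n'}$ is a convex body, and $\Omega\subseteq V$ has positive volume, then

$$\sup_V|P|\le\Big(\frac{4n'\operatorname{vol}V}{\operatorname{vol}\Omega}\Big)^k\sup_\Omega|P|.$$

The case $|S|=1$ is trivial. Otherwise take $P=\det\mathcal M_S$, as a function of the off-diagonal entries of $G_{SS}$, on $V=[0,2]^{\binom{|S|}2}$. Its degree is at most $3L$, and $|P(0)|=|S|$. The set where $|P|\le\exp(-\ln^3n)$ therefore has volume, and hence probability, at most $\exp(O(L^2)-\frac13\omega\ln^2n)$. Take a union bound over $S$, and note that all cofactors are at most $n^{O(1)}$. ∎

### 3.2. The binary variables.

The next two lemmas show that optimizing over $w$ contributes the term $-\kappa\|x\|^2$, and that $w$ can adjust the KKT equations very accurately. Norms without a subscript are Euclidean.

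Hoeffding's inequality and a union bound over $w$ give $\max_w|r(w)|=O(n^{-1/3})$ w.h.p. For $y\in\mathbb R^n$, put $t_j=2(X^\top y)_j$. These variables are independent, centered, and independent of $D$. Moreover,

$$\frac{\ell}{R}\cdot\frac{\mathbb Et_j^2}{4\alpha}=\kappa\|y\|^2.\tag{3.3}$$

**LEMMA 3.5.** W.h.p., for all feasible $w$ and all $y$ with $\|y\|_1\le\ln n$,

$$H(w)\ge2y^\top z(w)-\kappa\|y\|^2-\delta^2.$$

*Proof.* Only the mixed case needs proof. For every $w$,

$$H(w)-r(w)-2y^\top z(w)\ge\frac{\alpha\ell}{4R}-\frac1R\sum_j(t_j-D_j)^+.$$

Since $D_j$ is uniform on $[-\alpha,\alpha]$, we have $\mathbb E(t-D_j)^+\le(t+\alpha)^2/(4\alpha)$ for every real $t$. By (3.3), the right side has mean at least $-\kappa\|y\|^2$.

Consider the $\exp(O(\ln^6n))$ vectors that are averages of $\lceil\ln^5n\rceil$ vectors of the form $\pm(\ln n)e_i$. Hoeffding's inequality proves the assertion for all of them simultaneously, with error $O(n^{-1/3})$ in place of $\delta^2$.

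For a general $y$ we use Maurey's sampling argument. Write $y$ as a convex combination of the vectors $\pm(\ln n)e_i$, and average $\lceil\ln^5n\rceil$ independent samples from this combination. The result $\hat y$ has mean $y$ and satisfies $\mathbb E\|\hat y\|^2\le\|y\|^2+\delta^3$. Take the expectation of the inequality for $\hat y$. ∎

**LEMMA 3.6.** In the mixed case, put $\epsilon_n=\exp(-\ln^4n)$. W.h.p., for every $S$ with $|S|\le3L$ and every $y$ supported in $S$ with $\|y\|^2\le2/L$, there is a feasible $w$ such that

$$|z_i(w)-\kappa y_i|\le\epsilon_n\ \ (i\in S),\qquad|z_v(w)|\le\delta\ \ (v\notin S),\qquad H(w)\le\kappa\|y\|^2+\delta.$$

*Proof.* **Step 1: a first approximation.** Reserve $h=\lfloor\delta^2n\rfloor$ disjoint pairs of coordinates of $w$, and give each pair the values $(1,0)$. Round $y$ toward zero to a vector $\hat y$ of multiples of $1/n$. There are $\exp(O(\ln^2n))$ possible vectors $\hat y$. On the unreserved coordinates, set $w_j=1$ exactly when $D_j<t_j=2(X^\top\hat y)_j$.

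The $t_j$ are bounded, and Hoeffding's inequality gives $\mathbb P(|t_j|>\alpha)\le e^{-\Omega(L)}$. When $|t_j|\le\alpha$, the conditional probability of $w_j=1$ is $\frac12+t_j/(2\alpha)$. Thus, for unreserved $j$ and up to errors $e^{-\Omega(L)}$,

$$\mathbb Ew_j=\frac12,\qquad\mathbb E[X_{ij}w_j]=\frac{\sigma^2\hat y_i}{100\alpha},\qquad\mathbb E[D_jw_j]\le\frac{\mathbb Et_j^2-\alpha^2}{4\alpha}.$$

In particular, each coordinate of $\mathbb Ez(w)$ is within $e^{-\Omega(L)}$ of that of $(1-2h/\ell)\kappa\hat y$.

By Hoeffding's inequality, the quantities $\mathbf 1^\top w/n$, $z_i(w)$, and $D^\top w/R$ are within $\delta^4$ of their means, simultaneously for all $\hat y$ and $i$. Change $O(\delta^4n)$ unreserved coordinates to obtain $\mathbf 1^\top w=N$. Then

$$\|z_S-\kappa y_S\|=o(\delta^2),\qquad z_v=O(\delta^4)\ \ (v\notin S),\qquad H\le\kappa\|y\|^2+O(\delta^2).$$

Exchanging the two values in a reserved pair preserves feasibility and adds a vector $Y_j/R$ to $z_S$. The coordinates of the vectors $Y_j\in[-2,2]^S$ are independent, with a common symmetric bounded density. Any collection of exchanges alters each $z_v$ and $H$ by $O(\delta^2)$. It therefore suffices to show, for all $S$, that every vector of norm $o(h)$ is within $2\epsilon_n$, in the maximum norm, of a subset sum of the $Y_j$.

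**Step 2: reducing the residual to $O(L)$.** Use the first half of the $Y_j$. For a unit vector $\xi$, the symmetric variable $\xi^\top Y_j$ has variance bounded below and fourth moment bounded above. Hence $\mathbb E(\xi^\top Y_j)^+$ is bounded below by a positive constant. Hoeffding's inequality on a $1/n$-net of the sphere gives, w.h.p.,

$$\sum_j(\xi^\top Y_j)^+\ge\Omega(h)\qquad\text{for all }S\text{ and all unit }\xi.$$

The left side is the support function of $\sum_j[0,1]Y_j$, so this set contains a centered ball of radius $\Omega(h)$. A basic solution representing a point of the ball has at most $|S|$ fractional coefficients. Rounding them leaves a residual in $[-6L,6L]^S$.

**Step 3: removing the residual.** We use the second-moment method for subset sums [7, 2]. Fix $S$ and a target in the grid of mesh $\epsilon_n$ in this cube. Divide the other half of the $Y_j$ into blocks, each consisting of $k=\lceil\ln^6n\rceil$ couples of vectors. Within a block, let $\mathcal N$ count the selections of one vector from each couple whose sum is within $\epsilon_n$ of the target.

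The local limit theorem [9, Section XV.5] states that standardized sums of independent, identically distributed variables with bounded density and finite variance have densities converging uniformly to the normal density. Thus each coordinate of a sum of $j$ vectors has density $O(j^{-1/2})$. For $j=k$, that density is $\Omega(k^{-1/2})$ on $[-7L,7L]$. A given selection therefore succeeds with probability $P_0\ge(\Omega(\epsilon_n/\sqrt k))^{|S|}\ge2^{-k}$.

Condition on the vectors of one selection. Another selection, differing in $j\ge1$ couples, succeeds with probability at most $(C\sqrt{k/j})^{3L}P_0$, for a constant $C\ge1$. For two independent uniform selections, $j$ is binomial, and $\mathbb P(j<k/4)\le e^{-k/8}$. Consequently,

$$\frac{\mathbb E\mathcal N^2}{(\mathbb E\mathcal N)^2}\le1+(2C)^{3L}+e^{-k/8}(C\sqrt k)^{3L}=n^{o(1)}.$$

Each block succeeds with probability at least $n^{-o(1)}$, and there are $n^{1-o(1)}$ independent blocks. A union bound over the $\exp(O(\ln^5n))$ sets and targets completes the proof. ∎

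## 4. The Progressive Method on a Typical Instance.

With rational parameters, (3.2) and Lemmas 3.1 and 3.3–3.6 form a countable list of high-probability statements. By diagonalization, there are events of probability tending to one such that, along any sequence of instances chosen from them with $n\to\infty$, each statement eventually holds. Call such a sequence *typical*. Subsequences of typical sequences are typical.

This section is deterministic: its asymptotic statements concern sequences of states of a typical sequence of instances. Taking $y=x$ in Lemma 3.5 gives

$$f\ge(1-\kappa)\|x\|^2+x^\top Ex+c^\top x-\delta^2.\tag{4.1}$$

In particular, $f\ge(1-\kappa)/|S|-\delta^2$.

### 4.1. States and their supports.

We first construct states from suitable index sets.

**LEMMA 4.1.** Let $P\subseteq S'$, where $k\triangleq|S'|=(b+o(1))L$ with $b\in(1,2)$, and $|S'\setminus P|=o(L)$. Suppose that $S'$ is available under $s$ and that no index outside $S'$ blocks $P$. Put

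$$g_i=c_i+\frac1L\sum_{j\in P}E_{ij},\qquad i\in S'.$$

In the mixed case, assume $\sum_ig_i^2=o(1/L)$. In the standard case, assume $P=S'$ and $\max_ig_i=o(1/L)$. Then there is a state with selector $s$, support $S'$, and $f\le(1-\kappa+o(1))/k$.

*Proof.* We solve the equations $u_{S'}=0$ and $\mathbf 1^\top x=1$ for $x$ supported in $S'$.

In the standard case, the rows of $E_{S'S'}$ have sums $o(1)$. A Neumann series gives $x_i=(1+o(1))/k$ for all $i\in S'$, and $\lambda/2=(1+o(1))/k$. It follows that $f=(1+o(1))/k$.

In the mixed case, let $x^\circ$ equal $L^{-3}$ on $S'\setminus P$, be constant on $P$, vanish elsewhere, and have sum one. Define $y$, supported in $S'$, by

$$\kappa y_i=(Gx^\circ)_i+\frac{c_i}2-\frac{1-\kappa}k.$$

On $S'$ we have

$$\kappa(y-x^\circ)=(1-\kappa)(x^\circ-\mathbf 1/k)+Ex^\circ+c/2.$$

Hence $\|y-x^\circ\|^2=o(1/L)$ and $\|y\|^2=(1+o(1))/k$. Choose $w$ by Lemma 3.6. The pair $x=x^\circ$, $\lambda/2=(1-\kappa)/k$ solves the equations with residual $O(\epsilon_n)$. By Lemma 3.4, the exact solution differs from it by $o(L^{-3})$, and so is positive on $S'$. At this solution,

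$$x^\top Gx+c^\top x=\frac{1+o(1)}k,\qquad z^\top x=\frac{\kappa+o(1)}k,\qquad H\le\frac{\kappa+o(1)}k.$$

This gives the bound on $f$.

In both cases, an index $v\notin S'$ does not block $P$, so $u_v/2\ge(2-o(1))/k-\delta-(1+o(1))/k>0$. The solution is therefore a state. ∎

Conversely, a low objective value forces many adjacent pairs.

**LEMMA 4.2.** Consider states with $f\le(1-\kappa+o(1))/(\beta L)$, where $\beta\ge1$ is fixed.

(a) We have $|S|\ge(\beta-o(1))L$ and $\max_v|z_v|=o(1)$.

(b) If $U$ is $S$ or $Z$, and $|U|=O(L)$, then

$$\Delta(U)\le\varphi(\beta)-(\beta-1)\big(|U|/L-\beta\big)+o(1).\tag{4.2}$$

(c) If $\beta>1$, then $|Z|=O(L)$. If in addition $\Delta(Z)\ge\varphi(\beta)-o(1)$, then $|S|$ and $|Z|$ are both $(\beta+o(1))L$, and $f=(1-\kappa+o(1))/(\beta L)$.

*Proof.* By (4.1), $\|x\|^2\le(1+o(1))/(\beta L)$, and both $x^\top Ex$ and $c^\top x$ are $O(1/L)$. The bound on $|S|$ follows.

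We also have $H-2z^\top x\le f$. Combining this with Lemma 3.5 for $y=0$ and $y=2x$ shows that $H$, $z^\top x$, and hence $\lambda$ are $O(1/L)$. The choice $y=\pm e_v/\sqrt L$ gives $|z_v|=O(L^{-1/2})$, which proves (a).

For $|U|=O(L)$, the choice $y=\mathbf 1_U/L$ gives $\sum_{i\in U}z_i\le O(1)$. Since $(Gx)_i\le\lambda/2+z_i$ on $Z$,

$$\sum_{i\in U}(Gx)_i=O(1)\qquad\text{for }U\subseteq Z\text{ with }|U|=O(L).\tag{4.3}$$

We claim that the entries of $x$ smaller than $\delta$ have total mass $\zeta=o(1)$. Otherwise, pass to a subsequence on which $\zeta$ is bounded away from zero. Draw $\lceil3L\rceil$ independent indices among these entries, with probabilities $x_i/\zeta$. Two draws coincide with probability $O(\delta)=o(1/L)$. They are distinct and nonadjacent with probability at most $x^\top Ex/(\tau\zeta^2)=o(1)$. By Markov's inequality, some outcome has $(3-o(1))L$ distinct indices and $o(L^2)$ nonadjacent pairs. That set has $\Delta=-3/2+o(1)$, contradicting Lemma 3.1(a).

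By the claim and the Cauchy–Schwarz inequality, there is a set $T\subseteq S$ of size $(\beta+o(1))L$ on which $x_j\ge\delta$. Let $T\subseteq U\subseteq Z$ with $|U|=O(L)$. A nonadjacent pair $(i,j)\in U\times T$ with $i\ne j$ contributes at least $\tau\delta=\omega/L^2$ to (4.3). There are thus $o(L^2)$ such pairs, and

$$e(U)\ge\tfrac12|T|^2+|T|(|U|-|T|)-o(L^2).$$

This proves (4.2) for every such $U$, and in particular proves (b).

Let $\beta>1$. A set $U$ between $T$ and $Z$ of size $\lceil(\beta+1/(\beta-1))L\rceil$ would have $\Delta(U)\le-1/2+o(1)$, which is impossible. Hence $|Z|=O(L)$. Under the additional hypothesis, (4.2) gives $|Z|\le(\beta+o(1))L$. Part (a) and (4.1) then complete the proof of (c). ∎

### 4.2. The invariant of the iteration.

A sequence of states has *level* $\beta\in[1,2]$ if:

**(L1)** $|S|=(\beta+o(1))L$ and $f=(1-\kappa+o(1))/(\beta L)$;

**(L2)** $\Delta(U)\ge\varphi(\beta)-o(1)$ for all $U\supseteq S$ with $|U|=O(L)$.

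Condition (L2) says that the support lies in no unusually dense set. We shall show that PIP preserves this property.

**LEMMA 4.3.** States of level $\beta$ have the following properties.

(a) $\Delta(U)\ge\varphi(|U\cap S|/L)-o(1)$ for every $U$ with $|U|=O(L)$.

(b) Both $\|x_S-\mathbf 1/|S|\|^2$ and $\|(Ex+c/2)_S\|^2$ are $o(1/L)$. Moreover, $\lambda/2=(1-\kappa+o(1))/|S|$.

*Proof.* (a) By (4.2), $\Delta(S)\le\varphi(\beta)+o(1)$. Submodularity and (L2) give

$$\Delta(U)\ge\Delta(U\cap S)+\Delta(U\cup S)-\Delta(S)\ge\varphi(|U\cap S|/L)-o(1).$$

(b) In the mixed case, apply Lemma 3.5 with $y=z_S/\kappa$, extended by zero. This is permitted because the entries of $z$ are bounded. We obtain

$$f+\delta^2\ge\frac{1-\kappa}{|S|}+(1-\kappa)\Big\|x_S-\frac{\mathbf 1}{|S|}\Big\|^2+x^\top Ex+c^\top x+\frac{\|z_S-\kappa x_S\|^2}\kappa.$$

In the standard case the same inequality holds without its last term. By (L1), every term on the right after the first is $o(1/L)$. The formula for $\lambda$ now follows from $\lambda/2=x^\top Gx+c^\top x/2-z^\top x$. Finally, $u_S=0$ gives $(Ex+c/2)_S=(\lambda/2)\mathbf 1-x_S+z_S$, whose squared norm is $o(1/L)$. ∎

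**PROPOSITION 4.4.** Let the incumbent have level $\beta<2$. Use the rule of Section 2.2 with fraction $\rho\in[0,1)$ for $A$, and any fixed fraction less than one for the other fixings. Then every optimal solution of the restricted problem has level

$$\beta'=\max\{\beta,\ 2-\rho\beta\}.$$

*Proof.* Primes refer to an optimal solution. Note that $\beta'>1$.

**Step 1: the value is attainable.** We show that

$$f'\le\frac{1-\kappa+o(1)}{\beta'L}.\tag{4.4}$$

If $\beta'=\beta$, this follows from (F1). Otherwise, fix a rational $b$ with $1<b<2-\rho\beta$.

Let $A_0=\{i\in A:x_i\ge1/(4L)\}$. Lemma 4.3(b) gives $|A\setminus A_0|=o(L)$. Take $K$ from Lemma 3.3, and consider the numbers $g_i$ of Lemma 4.1 for the sets $A_0\cup K\subseteq A\cup K$. They satisfy

$$g_i\le4(Ex+c/2)_i+O(\delta)\ \ (i\in A),\qquad g_i=O(\delta)\ \ (i\in K).$$

In the mixed case, Lemma 4.3(b) gives $\sum_ig_i^2=o(1/L)$.

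In the standard case, the nonnegative numbers $(Ex+c/2)_i=\lambda/2-x_i$, for $i\in S$, have sum $o(1)$. The members of $A$ correspond to the smallest $\lfloor\rho|S|\rfloor$ of them. Since $\rho<1$, those numbers are uniformly $o(1/L)$. Thus $A_0=A$ and $\max_ig_i=o(1/L)$.

In either case, Lemma 4.1 gives a state with the incumbent's selector, support $A\cup K$, and value at most $(1-\kappa+o(1))/(bL)$.

It remains to check that $K\cap B=\emptyset$. At the incumbent, $\|x_S-\mathbf 1/|S|\|_1$, $\lambda$, and all $z_v$ are $o(1)$. By Lemma 3.1(c), all but $o(n)$ indices have slack at least $0.8-o(1)$. So all members of $B$ do. On the other hand, $j\in K$ is cheap and has $G_{ij}\le1/4$ for all $i\in S$, whence $u_j\le0.5+o(1)$.

The constructed state is therefore feasible by (F2). Letting $b$ increase to $2-\rho\beta$ proves (4.4).

**Step 2: the value cannot be improved, and (L2) is inherited.** Let $U\supseteq A$ with $|U|=O(L)$. Then $|U\cap S|/L$ lies in $[\rho\beta-o(1),\beta+o(1)]$. Lemma 4.3(a), together with the concavity and symmetry of $\varphi$, gives

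$$\Delta(U)\ge\min\{\varphi(\rho\beta),\varphi(\beta)\}-o(1)=\varphi(\beta')-o(1).\tag{4.5}$$

By (F1), $A\subseteq Z'$. By (4.4) and Lemma 4.2(c), $|Z'|=O(L)$. Hence (4.5) applies to $Z'$, and Lemma 4.2(c) yields (L1) at level $\beta'$, as well as $|Z'\setminus S'|=o(L)$.

In particular, $|A\setminus S'|=o(L)$. For $U\supseteq S'$ with $|U|=O(L)$, adding $A$ to $U$ therefore changes $\Delta(U)$ by $o(1)$. Now (4.5) gives (L2). ∎

Proposition 4.4 can be iterated a bounded number of times. The number of solves at the floor is not bounded in advance, so these require a separate argument.

**PROPOSITION 4.5.** Let the initial state have level $\beta\in(1,2)$, and let $\rho\beta>2-\beta$. Perform any sequence of restricted solves, each committing at least a fraction $\rho$ of the current support, less three indices. Then all incumbents satisfy $f=(1-\kappa+o(1))/(\beta L)$, uniformly in the number of solves.

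*Proof.* Let $S$ be the initial support, and fix $a$ with $2-\beta<a<\rho\beta$. Consider any later incumbents, denoted by primes, for which $|Z'\cap S|\ge aL$. The objective never increases, so Lemmas 4.2 and 4.3(a) give

$$\varphi(|Z'\cap S|/L)-o(1)\le\Delta(Z')\le\varphi(\beta)+o(1).$$

Since $\varphi>\varphi(\beta)$ on $[a,\beta)$, it follows that $|Z'\cap S|=(\beta+o(1))L$. Hence $\Delta(Z')\ge\varphi(\beta)-o(1)$. Lemma 4.2(c) now gives the asserted value of $f'$, together with

$$|S'|=(\beta+o(1))L,\qquad|S'\setminus S|=o(L).\tag{4.6}$$

Suppose that, for infinitely many $n$, some incumbent has $|Z\cap S|<aL$. Apply (4.6) to the predecessor of the first such incumbent. Its committed set contains at least $(\rho\beta-o(1))L>aL$ members of $S$. This contradicts (F1). ∎

## 5. Proofs of the Main Results.

*Proof of Theorem 2.1.* We work along a typical sequence. For each rational $b\in(1,2)$, Lemma 4.1 applies to every set counted in (3.2), with $P=S'$. Hence $f^*\le(1-\kappa+o(1))/(2L)$. A global minimizer, with a compatible selector, is a state. It satisfies $\Delta(Z)\ge-o(1)=\varphi(2)-o(1)$, so Lemma 4.2(c) with $\beta=2$ proves the first assertion. Consequently,

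$$f=\frac{1-\kappa+o(1)}{\beta L}\quad\Longleftrightarrow\quad\Gamma=\frac2\beta-1+o(1).\tag{5.1}$$

To construct a column-generated start, fix a small rational $\varepsilon>0$. Begin with $A=\emptyset$. Repeatedly add a member of $W(A,A)$ and read its column, until $|A|=\lfloor(1-2\varepsilon)L\rfloor$. Then read all $n^{2\varepsilon+o(1)}$ columns indexed by $W(A,A)$. Lemma 3.3 with $b=1+\varepsilon$ justifies these steps. Together with Lemma 4.1, it supplies a state supported on $\lfloor bL\rfloor$ of the indices read, with $\Gamma\le1+o(1)$. The procedure can find such a state by enumeration. Let $\varepsilon$ tend to zero sufficiently slowly.

Finally, suppose that a column procedure returns states with $f\le(1-\kappa+o(1))/(\beta L)$ for some $\beta>1$. Lemma 4.2 gives $\Delta(Z)\le\varphi(\beta)+o(1)$, where $\varphi(\beta)<1/2$. Choose $t$ with $|Z\cap I_t|=\lfloor L\rfloor$. Lemma 3.1(b) gives $\Delta(Z)\ge1/2-o(1)$, a contradiction. ∎

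*Proof of Theorems 2.2–2.4.* Put $\beta_0=2/(1+\gamma_0)$.

**Step 1: starts of level $\beta_0$.** Under the substitution $\gamma=2/\beta-1$, the map $\beta\mapsto\max\{\beta,2-\rho\beta\}$ becomes $\Psi_\rho$. The inequality $\rho\beta>2-\beta$ becomes $\gamma<\rho$.

Apply Proposition 4.4 to the boundedly many solves up to and including the first solve at the floor. Since each $\Psi_\rho$ is idempotent, the resulting level is $2/(1+\gamma_J)$. The hypothesis $\gamma_{J-1}\ne\rho_{\min}$ implies $\gamma_J<\rho_{\min}$. Proposition 4.5 thus covers all remaining solves, and the final gap is $\gamma_J+o(1)$.

Likewise, Proposition 4.5 gives the conclusion of Theorem 2.3. Proposition 4.4, with fraction zero for $A$, gives that of Theorem 2.4. All three conclusions therefore hold for starts of level $\beta_0$.

**Step 2: column-generated starts have level one.** Condition (L1) follows from their definition, (4.1), and (5.1). For $U\supseteq S$ with $|U|=O(L)$, choose $t$ with $|U\cap I_t|=|S|$. Lemma 3.1(b) gives

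$$\Delta(U)\ge\varphi(|S|/L)-o(1)=\varphi(1)-o(1),$$

which is (L2).

**Step 3: almost all starts.** Let $\gamma_0\in(0,1)$. Applying (3.2), Lemma 4.1, and (5.1) with rational $b$ decreasing to $\beta_0$ gives

$$|\mathcal S(\gamma_0)|\ge n^{(\varphi(\beta_0)-o(1))L}.$$

Suppose that one of the three conclusions fails to hold for almost all starts. Then, along some typical sequence, the violating starts have at least $n^{-o(L)}|\mathcal S(\gamma_0)|$ distinct supports.

For a fixed positive integer $C$, consider the supports contained in some set $U$ with

$$|U|\le CL,\qquad\Delta(U)\le\varphi(\beta_0)-1/C.$$

By Lemma 3.1(a), their number is at most $2^{CL}n^{(\varphi(\beta_0)-1/C+o(1))L}$. For large $n$, some violating start therefore has a support that is not among them. Letting $C\to\infty$ sufficiently slowly produces violating starts that satisfy (L2).

These starts have $\Gamma\le\gamma_0$, so $f\le(1-\kappa+o(1))/(\beta_0L)$. Since $\beta_0>1$, Lemma 4.2(c) and (L2) give (L1). They thus have level $\beta_0$, contradicting Step 1. ∎

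## 6. Conclusion.

On its own random test family, with exact solves and the warm starts considered here, PIP has a deterministic limiting scaled gap for every noncritical initial gap. This limit is positive, so the local guarantee of [16] cannot be strengthened to global optimality, even with high probability. The obstruction is the commitment of the positive variables. Releasing them frees only $O(L)$ further disjunctions and makes the scaled gap vanish, although we make no claim about the time needed to solve the enlarged subproblem.

The results are asymptotic, and $L$ is only about $3.6$ at $n=1000$, so they do not predict the tables of [16]. They also do not cover time-limited solves or the particular Ipopt-based warm start used there. The critical case $\gamma_{J-1}=\rho_{\min}$ and the regime $\kappa\ge1$ remain open.
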